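# A Quasi-Polynomial Link between the two Sides of the *Sum of Weights of Distinct Values* Constraint with Unary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *sum of weights of distinct values* constraint has a lower side, which is a covering problem, and an upper side, which is a matching problem. We study complete filtering when the cost variable has an arbitrary domain, so that both sides act at once. Let $N$ be the number of variables and values, and let $W\ge2$ bound the absolute values of the integer weights. We prove that the set of attainable costs of any instance is the union of $N^{O(\log^2W)}$ sets, each obtained by adding a constant, the costs of an *alldifferent* instance and the weights of the minimal covers of a second instance. This gives complete filtering in randomized time $N^{O(\log^2W)}$, and in deterministic time $N^{O(\log^2W+\log N)}$, for β-acyclic domains and for domains given with a decomposition of bounded mim-width. We also prove that, unless FPT = W[1], no algorithm polynomial in $N$ and $W$ exists at mim-width 5, although each side alone is solvable there in (randomized) time polynomial in $N$ and $W$.

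**Keywords:** Constraint Programming, Global Constraint, Cost-Filtering, Domination, Bipartite Matching, Quasi-Polynomial Time.

## 1 Introduction

Most cost-filtering algorithms use one bound of the cost variable. Régin [18] asked how to take both bounds into account. Beldiceanu, Carlsson and Thiel [3] took up this question when they introduced the *sum of weights of distinct values* constraint, in which each value that is used is paid for exactly once. Their aim was a constraint that reacts to any restriction of the cost. They treated the lower side by covering, treated the upper side by matching, and linked the two with sound but incomplete deduction rules.

For unit weights the attainable costs form an interval, and the difficulty lies in the lower side [6], [7]. For general weights there are gaps. Pseudo-polynomial methods handle such gaps for linear constraints [20] and for matchable sets [10]; see also [14]. Minimal covers can be counted on several structured classes [5], [17]. However, a solution of our constraint must be both a cover and a matchable set, and it need be neither a minimal cover nor a maximal matchable set. None of these methods deals with that conjunction.

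This article shows that the two sides can be linked completely, and that doing so has a price.

- For arbitrary domains and integer weights, computing the attainable costs reduces to $N^{O(\log^2W)}$ one-sided problems (Theorem 1).
- Complete filtering is therefore quasi-polynomial in $N$ and $W$ on every class that is closed under three elementary operations and on which the weights of the minimal covers are computable in pseudo-polynomial time. This includes β-acyclic domains, and domains given with a decomposition of bounded mim-width (Theorem 2). We know of no earlier quasi-polynomial algorithm for either class.
- Unless FPT = W[1], "quasi-polynomial" cannot be replaced by "polynomial", even at mim-width 5 (Theorem 3). If, in addition, NP is not contained in quasi-polynomial time, then satisfiability of the constraint with unary weights is NP-intermediate on this class.

Sect. 2 describes the two sides. Sect. 3 builds a short list of guesses for the values that belong to the upper side, and Sect. 4 splits an instance according to a guess. Sect. 5 combines these steps. Sect. 6 solves the one-sided problems, while Sect. 7 proves the lower bound. Sect. 8 discusses the hypotheses and some applications.

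**Notations and Conventions**

- An *instance* $G$ has a set $X$ of distinct variables, a set $V$ of values, a non-empty domain $D(x)\subseteq V$ for each $x\in X$, and weights $w:V\to\mathbb Z$. We put $N=|X|+|V|$ and $w(S)=\sum_{v\in S}w(v)$. The integer $W\ge2$ bounds every $|w(v)|$. The *variable-value graph* joins each $x$ to the values of $D(x)$.
- The *value set* of an assignment is the set of values it uses, and its *cost* is the weight of this set. $\mathrm{Costs}(G)$ is the set of all costs. The constraint holds if a further variable $Cost$ equals the cost of the assignment. *Complete filtering* removes from every domain, including that of $Cost$, exactly the values that occur in no solution.
- A set $S\subseteq V$ is a *cover* if it meets every domain. A variable $x$ is *private* for $v$ in $S$ if $D(x)\cap S=\{v\}$. A value of $S$ with no private variable is *redundant*.
- A *matching of $S$* is an injective map $\mu:S\to X$ with $v\in D(\mu(v))$ for all $v\in S$. If one exists, $S$ is *matchable*. Variables outside $\mu(S)$ are *free*.
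- The sum of two sets of integers is the set of all their pairwise sums. Logarithms are binary.

## 2 The two Sides of the Constraint

**Proposition 1**
*A set of values is a value set if and only if it is a matchable cover. In particular, every set that contains a cover and is contained in a matchable set is a value set.*

**Proof of Proposition 1**
A value set is a cover, and choosing for each of its values one variable that takes it gives a matching. Conversely, let $S$ be a cover with a matching. Assign each matched variable to its mate, and each free variable $x$ to any value of $D(x)\cap S$. □

We describe the two sides by the following subsets of $\mathrm{Costs}(G)$.

- $\mathrm{Low}(G)$ is the set of weights of the inclusion-minimal covers. These are the covers without redundant values, and their private variables provide a matching.
- $\mathrm{Up}(G)$ is the set of costs of the assignments in which all variables take different values.

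If there are no variables, both sets are $\{0\}$.

**Example 1.** Take the domains $\{a,c\}$, $\{b,c\}$, $\{a',c'\}$, $\{b',c'\}$, with weights $2,2,3$ for $a,b,c$ and $20,20,30$ for $a',b',c'$. Then $\mathrm{Low}=\{33,34,43,44\}$ and $\mathrm{Up}=\{44,45,54,55\}$. The value set $\{a,c,c'\}$ has cost 35, which belongs to neither side. It is an *alldifferent* solution on the first two variables and a minimal cover on the last two.

In general there are exponentially many ways to share an instance between the two sides. The next section reduces the number that we have to try.

## 3 Guessing the Wanted Values

If we were maximizing a linear function, its signs would tell us which values are wanted. In an optimal value set, no value of positive sign can be added and no value of negative sign is redundant. An exact cost supplies no such signs. We construct a short list of sign choices, one of which has this property up to a few exceptions.

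### 3.1 Stable Patterns

Let $A$ be the set of distinct weights, in increasing order. A *pattern* is a vector $\sigma\in\{-1,0,1\}^A$. We read $\sigma(a)=1$ as adding a value of weight $a$, and $\sigma(a)=-1$ as removing one. A *subpattern* is obtained by setting some entries to zero.

A non-zero pattern $\rho$ is *improving* if $\sum_a\rho(a)\,a=0$ and its first non-zero entry is $1$. A pattern is *stable* if it has no improving subpattern.

A set $T\subseteq A$ is *dissociated* if its subsets have pairwise different sums. Let $\delta$ be the number of dissociated subsets of $A$, and put $L=\lfloor\log\delta\rfloor$. A dissociated set satisfies $2^{|T|}\le|T|W+1$, so $|T|=O(\log W)$. Since $|A|\le2W+1$, we get
$$L=O(\log^2W).\tag{1}$$
Subsets of a dissociated set are dissociated, so we also have $|T|\le L$.

For a pattern $\sigma$, let $\varphi(\sigma)$ count the sets $T\subseteq A$, disjoint from the support of $\sigma$, such that all $2^{|T|}$ extensions of $\sigma$ by entries $\pm1$ on $T$ are stable. Counting such shattered sets in order to complete a partial function is an idea of Alon, Hanneke, Holzman and Moran [1].

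**Proposition 2**
*Every set counted by $\varphi(\sigma)$ is dissociated. If $\sigma$ is stable then $1\le\varphi(\sigma)\le\delta$. If $\sigma(a)=0$ then*
$$\varphi(\sigma[a:=1])+\varphi(\sigma[a:=-1])\le\varphi(\sigma).\tag{2}$$

**Proof of Proposition 2**
If $T$ is not dissociated, some non-zero pattern $\rho$ supported in $T$ has $\sum\rho(a)a=0$. One of $\rho$ and $-\rho$ is improving, so $T$ is not counted. If $\sigma$ is stable, the empty set is counted.

A set $T$ counted by either term on the left of (2) does not contain $a$. It is counted on the right, because subpatterns of stable patterns are stable. If both terms count $T$, then $T\cup\{a\}$ is also counted on the right. □

Given $\sigma$, a weight $a$ outside its support is *wanted* if $\varphi(\sigma[a:=-1])>\varphi(\sigma[a:=1])$, and *unwanted* otherwise. By (2), setting a wanted entry to $1$, or an unwanted entry to $-1$, divides $\varphi$ by at least two.

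### 3.2 The Candidate Sets

Number the values $1,\dots,|V|$. Choose a stable pattern $\sigma$ with at most $L$ non-zero entries. For each $a$ in its support, choose a threshold $\theta(a)\in\{0,\dots,|V|\}$. These choices define the *candidate set*
$$P=\{v: w(v)\text{ is wanted}\}\ \cup\ \{v:\sigma(w(v))\ne0\text{ and }v\le\theta(w(v))\}.$$

There are $N^{O(L)}$ candidate sets. To evaluate $\varphi$, we list the fewer than $2^{L+1}$ dissociated sets by adding one weight at a time, and we test stability by trying all subpatterns. Each candidate set is thus computed in time $2^{O(L)}\mathrm{poly}(N,\log W)$.

**Proposition 3**
*For every $K\in\mathrm{Costs}(G)$ there are a value set $S$ of weight $K$, a candidate set $P$, and sets $Y\subseteq S$ and $Y'\subseteq V\setminus S$ with $|Y|+|Y'|\le L$, such that:*

1. *$S\setminus Y$ is a cover and $S\cup Y'$ is matchable;*
2. *every value that is redundant in $S\setminus Y$ belongs to $P$;*
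3. *if $u\in P\setminus S$, then $u\notin Y'$ and $S\cup Y'\cup\{u\}$ is not matchable.*

**Proof of Proposition 3**
Among the value sets of weight $K$, keep those whose vector of counts $(|S\cap w^{-1}(a)|)_{a\in A}$ is lexicographically largest. Among these, choose $S$ with the smallest sum of value numbers.

Start with $Y=Y'=\emptyset$ and $\sigma=0$. Apply the following steps as long as possible, where "wanted" refers to the current $\sigma$.

- If a value $v$ of unwanted weight is redundant in $S\setminus Y$, add $v$ to $Y$ and set $\sigma(w(v)):=-1$.
- If a value $u\notin S$ of wanted weight makes $S\cup Y'\cup\{u\}$ matchable, add $u$ to $Y'$ and set $\sigma(w(u)):=1$.

Statement 1 holds throughout. Each subpattern of $\sigma$ corresponds to removing part of $Y$ from $S$ and adding part of $Y'$. By Proposition 1 the result is a value set. An improving subpattern would give a value set of weight $K$ with a larger vector of counts. Hence $\sigma$ stays stable and $\varphi(\sigma)\ge1$. Each step at least halves $\varphi$, so there are at most $L$ steps.

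For $a$ in the support of the final $\sigma$, let $\theta(a)$ be the largest value of weight $a$ that is redundant in $S$, or $0$ if there is none. Let $P$ be the resulting candidate set. For values whose weight is outside the support, Statements 2 and 3 hold because the process has stopped and all weights of $Y'$ are in the support.

Now let $a$ be in the support. A value of weight $a$ that is redundant in $S\setminus Y$ is redundant in $S$, so it lies in $P$. If $u\in P\setminus S$ has weight $a$, then $u<\theta(a)$. Suppose that $S\cup\{u\}$ is matchable. By Proposition 1, replacing $\theta(a)$ by $u$ in $S$ gives a value set with the same counts and a smaller sum of value numbers. This contradicts the choice of $S$. So $S\cup\{u\}$ is not matchable, which gives both parts of Statement 3. □

## 4 Splitting an Instance

We first treat the case without exceptions. A value set $S$ *fits* a set $P\subseteq V$ if every redundant value of $S$ belongs to $P$, and $S\cup\{u\}$ is not matchable for any $u\in P\setminus S$. From $P$ alone we build two instances that account for all value sets fitting $P$. We use the Dulmage–Mendelsohn decomposition [13] of the graph between $P$ and $X$.

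Let $\nu$ be a matching of a largest matchable subset of $P$. A *$\nu$-path* is a sequence $y_0,z_1,y_1,\dots,z_t,y_t$ of distinct vertices, with $t\ge0$, such that $\nu(z_i)=y_{i-1}$ and $z_i\in D(y_i)$ for $1\le i\le t$, and $y_t$ is free in $\nu$. Let $X_2$ be the set of variables at which a $\nu$-path starts, and put
$$X_1=X\setminus X_2,\qquad V_2=\bigcup_{y\in X_2}D(y),\qquad V_1=V\setminus V_2,\qquad I=P\cap V_2.$$
Values of $V_1$ are adjacent only to variables of $X_1$. We need two more facts.

- **(F1)** *$\nu$ matches every $z\in I$ into $X_2$.* Indeed, $z$ is adjacent to the start of a $\nu$-path. If $z$ were unmatched, we could augment $\nu$. So $\nu(z)$ exists. Either it lies on the path, or the path can be extended backwards by $\nu(z),z$.
- **(F2)** *Every $x\in X_1$ is the $\nu$-mate of a value of $P\cap V_1$.* Indeed, free variables belong to $X_2$, and by (F1) the mate of $x$ is not in $I$.

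The instance $G^+$ has variables $X_1$, values $V_1$ and domains $D(x)\cap V_1$. The instance $G^-$ has variables $X_2$ and values $V_2$. For each $z\in I$, it also has a new value $z^*$ of weight $0$ and a new variable with domain $\{z,z^*\}$.

Call $C\subseteq V_2$ *admissible* if it covers $X_2$ and each value of $C\setminus I$ has a private variable in $X_2$. Adding $z^*$ for every $z\in I\setminus C$ turns an admissible set into a minimal cover of $G^-$. Conversely, every minimal cover of $G^-$ meets $V_2$ in an admissible set. Hence $\mathrm{Low}(G^-)$ is the set of weights of the admissible sets.

**Proposition 4**
*For every $P\subseteq V$, the set $\mathrm{Up}(G^+)+\mathrm{Low}(G^-)$ is contained in $\mathrm{Costs}(G)$. It contains the weight of every value set that fits $P$.*

**Proof of Proposition 4**
Let $B$ be the value set of an *alldifferent* assignment of $G^+$, and let $C$ be admissible. Then $B\cup C$ is a cover. Match $B$ into $X_1$, match $C\cap I$ by $\nu$, and match each value of $C\setminus I$ to a private variable in $X_2$. No variable is used twice, since a private variable is adjacent to no other value of $C$. Hence $w(B)+w(C)\in\mathrm{Costs}(G)$.

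Now let $S$ fit $P$.

*Step 1: no matching of $S$ leaves a variable of $X_1$ free.* Otherwise, among the matchings of $S$ that do, choose one with the most edges in common with $\nu$. Let $x\in X_1$ be free in it. By (F2), $x=\nu(p)$ for some $p\in P\cap V_1$. If $p\notin S$, then $S\cup\{p\}$ is matchable, which is excluded. If $p\in S$, move $p$ to $x$. This frees the former mate of $p$, which lies in $X_1$, and gains an edge of $\nu$. This contradicts the choice of the matching.

*Step 2: a particular matching.* Define $\mu$ on $S$ as follows.

- The values of $S\cap P\cap V_1$ keep their mates from an arbitrary matching of $S$. These mates lie in $X_1$.
- The values of $S\cap I$ take their $\nu$-mates, which lie in $X_2$.
- Each value of $S\setminus P$ takes a private variable, chosen in $X_2$ whenever possible.

Private variables cause no conflict, so $\mu$ is a matching of $S$.

*Step 3: $\mu$ matches $S\cap V_2$ into $X_2$.* Suppose that $z_0\in S\cap V_2$ has $\mu(z_0)\in X_1$. Then $z_0\notin P$. Take a $\nu$-path $y_0,z_1,\dots,y_t$ with $z_0\in D(y_0)$. Its variables lie in $X_2$ and its values lie in $I$. Let $i$ be the largest index such that $z_0,\dots,z_i$ all belong to $S$.

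We claim that $y_i$ is free in $\mu$. It is not matched to a value of $P\cap V_1$, since it lies in $X_2$. It is not matched to a value of $I$, since either $i=t$ or $z_{i+1}\notin S$. If it were matched to a value of $S\setminus P$, it would be private for that value. As $z_i\in D(y_i)\cap S$, that value would be $z_i$. This forces $i=0$, but $\mu(z_0)\in X_1$. The claim follows.

Since $\mu(z_j)=y_{j-1}$ for $1\le j\le i$, we can now move $z_j$ to $y_j$ for $0\le j\le i$. This frees $\mu(z_0)$ and contradicts Step 1.

By Steps 1 and 3, $\mu$ matches $S\cap V_1$ onto $X_1$, so $w(S\cap V_1)\in\mathrm{Up}(G^+)$. The set $S\cap V_2$ covers $X_2$, and by Step 3 it is admissible. □

In Example 1, the set $\{a,c,c'\}$ fits $P=\{a,b,c\}$. The construction puts the first two variables in $G^+$ and the last two in $G^-$, and it finds $35=5+30$.

## 5 Linking both Sides of the Constraint

We remove the exceptions of Proposition 3 by fixing a few variables. Let $\alpha$ be a partial assignment and let $Z$ be a subset of the values it uses. Let $Y_{\alpha,Z}$ be the set of the other values it uses. The *residual instance* $G_{\alpha,Z}$ is obtained in three steps: delete the variables assigned by $\alpha$, delete the values of $Y_{\alpha,Z}$, and add a variable with domain $\{z\}$ for each $z\in Z$. We discard the pair $(\alpha,Z)$ if a domain becomes empty.

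```
1 compute L and the candidate sets of G;
2 FOR ALL partial assignments α of at most 2L variables DO
3   FOR ALL subsets Z of the values used by α DO
4     IF no domain of G(α,Z) is empty THEN
5       FOR ALL candidate sets P DO
6         split G(α,Z) according to P − Y(α,Z) into G+ and G−;
7         output ( w(Y(α,Z)), G+, G− );
```
**Algorithm 1:** Reduction to one-sided problems

The instances $G^-$ arise from $G$ by three *elementary operations*:

- deleting a variable;
- deleting a value, provided that no domain becomes empty;
- adding a variable with domain $\{v,v^*\}$, where $v$ is an existing value and $v^*$ is a new one.

The last two together also add a variable with domain $\{v\}$.

**Theorem 1**
*For every instance $G$ with integer weights, Alg. 1 runs in deterministic time $N^{O(\log^2W)}$ and outputs triples $(c_i,G_i^+,G_i^-)$ such that*
$$\mathrm{Costs}(G)=\bigcup_i\big(c_i+\mathrm{Up}(G_i^+)+\mathrm{Low}(G_i^-)\big).\tag{3}$$
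*Each output instance has at most $3N$ vertices and weights bounded by $W$. Each $G_i^-$ arises from $G$ by elementary operations.*

**Proof of Theorem 1**
There are $N^{O(L)}$ iterations, and each needs one maximum matching. The running time follows from (1). The statements about the output instances follow from their construction.

Let $T$ be the value set of an assignment of $G_{\alpha,Z}$. Drop the added variables and complete the assignment by $\alpha$. This gives an assignment of $G$ whose value set is the disjoint union of $T$ and $Y_{\alpha,Z}$. With Proposition 4, this shows that the right-hand side of (3) is contained in $\mathrm{Costs}(G)$.

Conversely, let $K\in\mathrm{Costs}(G)$ and take $S,P,Y,Y'$ from Proposition 3. Put $S_0=S\setminus Y$ and let $\mu$ be a matching of $S\cup Y'$. For each $x\in\mu(Y\cup Y')$ choose $g(x)\in D(x)\cap S_0$, and let $Z$ be the set of chosen values. Define $\alpha$ on the at most $2L$ variables of $\mu(Y\cup Y'\cup Z)$ by
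$$\alpha(\mu(v))=v\quad(v\in Y\cup Z),\qquad\alpha(x)=g(x)\quad(x\in\mu(Y')).$$
Then $Y_{\alpha,Z}=Y$. The set $S_0$ is a cover of $G_{\alpha,Z}$. It is also matchable there: use the added variables for $Z$, and $\mu$ for the rest. We show that it fits $P\setminus Y$.

Let $v\in S_0\setminus P$. In $G$, some variable $x$ is private for $v$ in $S_0$. If $x$ was not deleted, it is still private. If $x\in\mu(Y\cup Y')$, then $g(x)=v$. If $x=\mu(z)$ with $z\in Z$, then $z=v$. In the last two cases $v\in Z$, and its added variable is private.

Let $u\in P\setminus S$, and suppose that $S_0\cup\{u\}$ has a matching in $G_{\alpha,Z}$. The values outside $Z$ are matched to original variables not assigned by $\alpha$. Using $\mu$ on $Y\cup Y'\cup Z$, we obtain a matching of $S\cup Y'\cup\{u\}$ in $G$. This contradicts Proposition 3.

Proposition 4 now places $w(S_0)=K-w(Y)$ in $\mathrm{Up}(G^+)+\mathrm{Low}(G^-)$ for the iteration $(\alpha,Z,P)$. □

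## 6 Complete Filtering

This section uses known techniques to compute the terms of (3).

### 6.1 The Upper Side

The following argument is the determinant method of [10].

**Proposition 5**
*For any instance and any $r\ge1$, a randomized algorithm polynomial in $N$, $W$ and $r$ returns a subset of $\mathrm{Up}(G)$ that misses each given element with probability at most $2^{-r}$. The whole set can be computed deterministically in time $N^{O(\log N)}W^{O(1)}$.*

**Proof of Proposition 5**
We may assume $|X|\le|V|$. Let $M$ be an integer matrix with rows $X$ and columns $V$, with $M_{xv}=0$ whenever $v\notin D(x)$. The Cauchy–Binet formula gives
$$\det\big(M\,\mathrm{diag}(t^{w(v)+W})\,M^{\mathsf T}\big)=\sum_{|B|=|X|}\det(M_B)^2\;t^{\,w(B)+W|X|}.$$
This polynomial can be computed by interpolation. Its terms do not cancel, and only matchable sets $B$ contribute.

Choose the unconstrained entries uniformly from $\{1,\dots,2N\}$. By the Schwartz–Zippel lemma, each matchable $B$ has $\det(M_B)\ne0$ with probability at least $1/2$. We repeat this $r$ times.

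For the deterministic version we use Lemma 3.7 of [16]. It constructs, in time $n^{O(\log n)}$, a list of edge weightings of $K_{n,n}$ with $O(\log^2n)$-bit weights. Every spanning subgraph with a perfect matching has a unique lightest one under some weighting $\omega$ of the list.

Take $n=|V|$ and, for each $\omega$, put $M_{xv}=2^{\omega(x,v)}$ for $v\in D(x)$. Given a matchable $B$, apply the lemma to the graph between $X$ and $B$, padded with one dummy row for each value outside $B$, adjacent only to that value. For some $\omega$, the expansion of $\det(M_B)$ has a unique lowest power of two, so it is non-zero. □

A deterministic polynomial algorithm for bipartite exact matching has been announced in [12]. We do not use it.

### 6.2 The Lower Side

A class of instances, with arbitrary weights, is *closed* if the elementary operations preserve it. We consider two such classes.

An instance is *β-acyclic* if its variable-value graph has no chordless cycle of length at least six. Deleting vertices and attaching pendant vertices preserve this property.

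A *decomposition* is a rooted binary tree whose leaves are the vertices of the variable-value graph. We identify a node with its set $U$ of leaves. The decomposition has *mim-width* at most $\kappa\ge1$ if, for every node $U$, the bipartite graph of the edges leaving $U$ has no induced matching with $\kappa+1$ edges. A linear ordering is the special case whose nodes are the prefixes and the singletons. Deleting vertices preserves the bound. So does the third operation, if the leaf $v$ is replaced by a subtree holding $v$ and the two new vertices.

The next proposition gives weighted versions of results in [5] and [17]. Its second part uses the method of [4], [9].

**Proposition 6**
*$\mathrm{Low}(G)$ can be computed in time $(NW)^{O(1)}$ if $G$ is β-acyclic, and in time $N^{O(\kappa)}W^{O(1)}$ if $G$ is given with a decomposition of mim-width at most $\kappa$.*

**Proof of Proposition 6**
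*β-acyclic instances.* We use the following theorem of Brault-Baron, Capelli and Mengel [8]. Consider non-negative rational functions of colourings, each given by a default value and a list of exceptions. If their scopes form a β-acyclic hypergraph, the sum of their product over all colourings is computable in polynomial time.

Colour the values with $0,1,2$. Give $v$ the factors $1$, $t^{w(v)}$ and $y\,t^{w(v)}$ for these three colours. On each domain $D(x)$ put a function with default value $1$. It is $0$ when all colours are $0$, and when one colour is $2$ and all others are $0$.

A colouring contributes exactly when the values of non-zero colour form a cover $C$ in which every value of colour $2$ is redundant. The sum is therefore
$$\sum_{C\text{ a cover}}t^{w(C)}(1+y)^{r(C)},$$
where $r(C)$ counts the redundant values of $C$. After multiplication by $t^{NW}$, this is a polynomial of degree at most $2NW$ in $t$ and at most $N$ in $y$. Interpolate it from positive integer points and set $y=-1$. Only the minimal covers remain.

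*Bounded mim-width.* Consider sets $T\subseteq X\cup V$ with three requirements. Every variable has a neighbour in $T$, every variable of $T$ has exactly one, and every value of $T$ has at least one. The minimal covers are exactly the sets $T\cap V$ that arise in this way.

Let $U$ be a node or the complement of a node. The *trace* of $T\subseteq U$ gives, for each vertex outside $U$, its number of neighbours in $T$, capped at two. Choose a minimal $T_1\subseteq T$ with the same neighbours outside $U$ as $T$. Minimality yields an induced matching of size $|T_1|$, so $|T_1|\le\kappa$. Choose $T_2$ in the same way for $T\setminus T_1$. Then $T_1\cup T_2$ has the same trace as $T$. All traces can thus be listed in time $N^{O(\kappa)}$.

For each node $U$, each trace $i$ of a subset of $U$ and each trace $o$ of a subset of its complement, we store a set of weights. It consists of the weights $w(T\cap V)$ of the sets $T\subseteq U$ of trace $i$ for which every vertex of $U$ meets its requirements once the neighbours recorded by $o$ are added.

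Leaves are immediate. For a node with children $U_1,U_2$, try every $o$ and all traces $i_1,i_2$ of subsets of the children. Capped addition determines $i$ and the outer trace of each child, and we insert the sum of the two stored sets. The root stores $\mathrm{Low}(G)$. □

### 6.3 The Filtering Algorithm

**Theorem 2**
*Consider a closed class on which $\mathrm{Low}$ is computable in deterministic time polynomial in $N$ and $W$. On this class, for any domain of $Cost$ with a polynomial-time membership test, complete filtering takes*

- *randomized time $N^{O(\log^2W)}$, with error probability at most $2^{-N}$;*
- *deterministic time $N^{O(\log^2W+\log N)}$.*

*This applies to β-acyclic instances and, for fixed $\kappa$, to instances given with a decomposition of mim-width at most $\kappa$.*

**Proof of Theorem 2**
Compute $\mathrm{Costs}(G)$ by Theorem 1 and Proposition 5, and intersect it with the domain of $Cost$.

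For each $x$ and each $v\in D(x)$, replace $x$ by a variable with domain $\{v\}$. The new instance belongs to the class. Keep $v$ in $D(x)$ exactly when some cost of this instance lies in the domain of $Cost$.

At most $(N^2+1)(2NW+1)$ costs have to be found, and each depends on finding one given element of one set $\mathrm{Up}(G_i^+)$. Hence $r=O(N+\log W)$ repetitions suffice. The last statement follows from Proposition 6. □

## 7 A Lower Bound for Linking both Sides

At bounded mim-width, Propositions 5 and 6 solve each side in (randomized) time polynomial in $N$ and $W$. We now show that the conjunction is harder.

**Theorem 3**
*Unless FPT = W[1], no deterministic algorithm decides whether $K\in\mathrm{Costs}(G)$ in time polynomial in $N$ and $W$. This holds even if all weights are positive and $G$ is given with a linear ordering of mim-width at most 5. A bounded-error randomized algorithm with this running time would give a randomized fixed-parameter algorithm for Clique.*

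**Principle of the Reduction.** We reduce from $k$-Clique, with the usual selectors for vertices and edges [11]. The lower side makes the selections, and the upper side checks that they agree. The exact cost must carry all the selections from one side to the other, although it has only logarithmically many bits. Our construction carries $h\log h$ bits with only $O(h\log\log h)$ bits of weight.

Let $k\ge2$, and let $H$ be a graph with $q$ vertices and at least one edge. Let $h$ be the least integer with $h^h\ge q$, and put $\ell=\lceil\log(3h)\rceil$.

**A. Words and Selectors.** A *word* is a map $\pi:\{0,\dots,h-1\}\to\{0,\dots,3h-1\}$ such that both $i\mapsto\pi(i)$ and $i\mapsto i+\pi(i)$ are injective. When the entries are chosen in turn, fewer than $2h$ choices are excluded at each step. So there are at least $h^h$ words, and we give each vertex of $H$ its own.

For each ordered pair $(r,r')$ of distinct elements of $\{1,\dots,k\}$, create a *left* and a *right register*. Selectors write words into the registers.

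- The *vertex selector* $r$ has the vertices of $H$ as options. It writes the word of its option into all left registers $(r,r')$.
- For $r<r'$, an *edge selector* has the ordered pairs $(u,u')$ of adjacent vertices as options. It writes the word of $u$ into the right register $(r,r')$, and the word of $u'$ into the right register $(r',r)$.

The graph has a $k$-clique if and only if some choice of options makes every left register agree with the corresponding right register.

**B. Tests and Cells.** A *test* consists of a pair $(r,r')$, an index $i<h$, a bit position $b<\ell$ and a bit $\varepsilon$. It *fails* if bit $b$ of $\pi(i)$ equals $\varepsilon$ in the left register and differs from $\varepsilon$ in the right register. The registers agree exactly when no test fails. Number the tests $1,\dots,Q$, where $Q=2\ell hk(k-1)$.

Create a *cell* for each test, each of its two registers and each $j\in\{0,\dots,3h-1\}$. A left cell is *short* if bit $b$ of $j$ equals $\varepsilon$, and a right cell is *short* if this bit differs from $\varepsilon$. Once options are chosen, a cell is *active* if its register has $\pi(i)=j$. Each test has two active cells, and it fails exactly when both are short.

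Each cell has three values $v_1,v_2,v_3$ and two variables $x_1,x_2$, with $v_1,v_3\in D(x_1)$ and $v_2,v_3\in D(x_2)$. Put $\psi(v_1)=\psi(v_2)=2$ and $\psi(v_3)=3$.

We also create variables $y_1,\dots,y_{2Q}$, called *slots*. For a cell of test $\tau$, the value $v_3$ belongs to the domains of $y_1,\dots,y_{2\tau-1}$. It also belongs to the domain of $y_{2\tau}$ unless the cell is short. Every test has cells that are not short, so no slot has an empty domain.

**C. Heights and Defaults.** Each register has its own $8h$ *points*: $(1,i)$ for $0\le i<h$, $(2,j)$ for $0\le j<3h$, and $(3,j)$ for $0\le j<4h$. There are $m=16hk(k-1)$ points in all.

A cell with indices $i,j$ has the *triple* of points $p_1=(1,i)$, $p_2=(2,j)$, $p_3=(3,i+j)$ of its register. Two different triples share at most one point. Writing $e_p$ for the unit vectors of $\mathbb Z^m$, put
$$\mathrm{vec}(v_s)=3e_{p_s}-e_{p_1}-e_{p_2}-e_{p_3}\qquad(s=1,2,3).$$
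We extend $\psi$ and $\mathrm{vec}$ additively to sets. Every subset of $\{v_1,v_2,v_3\}$ has a vector of $\ell_1$-norm at most 4.

The $h$ triples with $j=\pi(i)$ of a word $\pi$ are disjoint. Partition the points of the register into these triples and singletons. Give the parts distinct powers of two as *heights*, in a way fixed once for each word. Given options for all selectors, let $\lambda$ be the linear function that maps $e_p$ to the height of $p$.

- In an active cell the three heights are equal, so $\lambda(\mathrm{vec}(v_s))=0$ for all $s$. The *default* of this cell is $\emptyset$.
- In an inactive cell the three points lie in different parts. Their heights satisfy $z>z'>z''>0$ and $z\ge2z'$. Hence $\lambda(\mathrm{vec}(v_s))$ is positive for the highest point and negative for the other two. The *default* of this cell is $\{v_s\}$, where $p_s$ is the highest point.

The default of a cell $c$ depends only on the option $o$ of the selector that writes its register. We denote it by $F(c,o)$.

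**D. Rings.** Consider a selector with $s$ options, whose registers have $g$ cells in all. Create a value $u(c,o)$ for each of these cells $c$ and each option $o$. Arrange these $sg$ values in a *ring*, sorted by cell and then by option. For each cyclic arc of $s$ consecutive values, create a variable with that arc as its domain.

A set of ring values meets all arcs only if its cyclic gaps are at most $s$. It therefore has at least $g$ values. If it has exactly $g$, it consists of the values $u(c,o)$ of one option $o$.

Add $u(c,o)$ to the domain of the variable $x_1$ of $c$ if $F(c,o)$ is $\emptyset$ or $\{v_2\}$. Add it to the domain of $x_2$ if $F(c,o)$ is $\emptyset$ or $\{v_1\}$. Checking the four cases gives the following property.

> $(\ast)$ Among the subsets of $\{v_1,v_2,v_3\}$ that cover $x_1$ and $x_2$ together with $u(c,o)$, the default $F(c,o)$ is the unique one with smallest $\psi$.

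**E. Weights.** Let $\mathcal B$ be the set of vectors of $\mathbb Z^m$ of $\ell_1$-norm at most $112Q=14\ell m$. Then
$$|\mathcal B|\le2^m\binom{14\ell m+m}{m}\le\big(2e(14\ell+1)\big)^m.\tag{4}$$
We construct a linear map $\eta:\mathbb Z^m\to\mathbb Z$ that vanishes on no non-zero vector of $\mathcal B$. Choose its coefficients in turn from $\{0,\dots,|\mathcal B|\}$. Each vector excludes at most one choice, at its last non-zero coordinate. So this succeeds in time polynomial in $m$ and $|\mathcal B|$.

First give every value a weight with three coordinates:
$$v\mapsto\big(0,\ \psi(v),\ \eta(\mathrm{vec}(v))\big)\quad\text{for a cell value},$$
$$u(c,o)\mapsto\big(1,\ -\psi(F(c,o)),\ -\eta(\mathrm{vec}(F(c,o)))\big).$$
The target is $(6hQ,\,14Q,\,0)$. Its first coordinate is the number of cells.

Let $\Lambda$ be one more than twice the sum of the absolute values of all these coordinates, including those of the target. Encode $(a_1,a_2,a_3)$ as $\Lambda^2a_1+\Lambda a_2+a_3$. This gives positive integer weights and a target $K$. A set has weight $K$ exactly when it meets all three coordinates of the target.

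**Proposition 7**
*The instance has a value set of weight $K$ if and only if $H$ has a $k$-clique.*

**Proof of Proposition 7**
Given a clique, choose options for which no test fails. Take the ring values of these options, the default of every inactive cell, and all three values of every active cell. There are $2Q$ active cells, each with $\psi=7$ and vector zero, so the weight is $K$.

Match each ring value to the arc that starts with it. Match the defaults, and the values $v_1,v_2$ of the active cells, to variables of their own cells. At least one active cell of test $\tau$ is not short, so its two active values $v_3$ can be matched to $y_{2\tau-1}$ and $y_{2\tau}$. All variables are covered, and Proposition 1 applies.

Conversely, let $S$ be a value set of weight $K$. By the first coordinate, $S$ has the least possible number of values in every ring. It therefore chooses one option for each selector. Let $F_c$ be the resulting default of cell $c$, and let $S_c$ be the set of values of $c$ in $S$. The second coordinate says
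$$\sum_c\big(\psi(S_c)-\psi(F_c)\big)=14Q.\tag{5}$$
By $(\ast)$, each cell with $S_c\ne F_c$ contributes at least 1. So there are at most $14Q$ such cells, and the vector
$$\Delta=\sum_c\big(\mathrm{vec}(S_c)-\mathrm{vec}(F_c)\big)$$
has norm at most $8\cdot14Q$. It belongs to $\mathcal B$, and the third coordinate says that $\eta(\Delta)=0$. Hence $\Delta=0$ and $\lambda(\Delta)=0$.

An active cell contributes zero to $\lambda(\Delta)$. In an inactive cell, $F_c$ consists of the only value with positive $\lambda$, and the other two values have negative $\lambda$. Such a cell contributes a negative amount unless $S_c=F_c$. Hence every inactive cell has $S_c=F_c$.

Only the $2Q$ active cells now contribute to (5), each at most 7. So $S$ contains all three values of every active cell. In a matching of $S$, the values $v_1,v_2$ of such a cell must take $x_1,x_2$, and its value $v_3$ must take a slot. If test $\tau$ failed, the $2\tau$ active values $v_3$ of tests $1,\dots,\tau$ would have only $2\tau-1$ slots available. Thus no test fails, and $H$ has a $k$-clique. □

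**Proof of Theorem 3**
We order the vertices as follows. The slots come first, followed by the rings one after another. Each ring is listed in its own order, with each value immediately preceded by the arc variable that starts with it. The five vertices of a cell $c$ come immediately after its last ring value $u(c,\cdot)$.

A prefix splits at most one ring. The edges leaving it fall into five families:

- edges between slots and values $v_3$;
- edges from arc variables inside the prefix to ring values outside it;
- edges from arc variables outside the prefix to ring values inside it, which exist only for arcs that wrap around;
- edges at $x_1$, and edges at $x_2$, of one single cell.

In each of the first three families, the neighbourhoods on one side are nested. The last two families are stars. An induced matching has at most one edge in each family, so the mim-width is at most 5.

We have $h=O(\log q/\log\log q)$. By (4),
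$$\log|\mathcal B|=O(k^2h\log\ell)=O\!\left(k^2\log q\cdot\frac{\log\log\log q}{\log\log q}\right).$$
Hence there is a computable function $f$ such that $q\ge f(k)$ implies $|\mathcal B|\le q$ and $k\le q$. In that case $N$, $W$ and the construction time are bounded by a polynomial in $q$ whose degree does not depend on $k$. If $q<f(k)$, we solve the clique instance by exhaustive search.

By Proposition 7, an algorithm polynomial in $N$ and $W$ would make Clique fixed-parameter tractable. The randomized statement follows in the same way. □

## 8 Positioning of the Results

**An Intermediate Problem.** Consider satisfiability of the constraint with unary weights and a given ordering of mim-width at most 5. This problem is in NP. By Theorem 2, it is not NP-hard unless every problem of NP has a quasi-polynomial algorithm. By Theorem 3, it is not in P unless FPT = W[1]. So if FPT ≠ W[1], no polynomial-time strengthening of the linking rules of [3] is complete on this class.

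**The Size of the Weights.** Some dependence on $W$ is needed even for interval domains. Take the domains $\{2i\}$ and $\{2i,2i+1\}$, with $w(2i)=0$ and $w(2i+1)=s_i$. The costs are the subset sums of the $s_i$, so satisfiability is NP-hard for binary weights. The completeness statement for interval variables in Sect. 8 of [3] must therefore be read one side at a time. For plain intervals, scheduling recursions such as [2] are the natural tool, and we do not claim that our bound is the best one there.

**The Hypothesis on the Lower Side.** Attach to every value $v$ a variable with domain $\{v,v^*\}$, where $w(v^*)=0$. The costs of the new instance are the weights of all covers of the old one. On a closed class, the constraint is thus at least as hard as finding a cover of given weight. By Theorem 1 and Proposition 5, it is at most quasi-polynomially harder than finding a minimal cover of given weight. Its complexity lies between those of two pure covering problems.

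**Domination and Warehouse Location.** In the domination model of [3], the domains are the closed neighbourhoods of a graph. They are β-acyclic for strongly chordal graphs [15]. A decomposition of the graph of mim-width $\kappa$ gives one of mim-width at most $2\kappa$ for the model, by making the variable and the value of each vertex siblings. Theorem 2 therefore also covers permutation graphs and circular-arc graphs [4]. It covers the opening costs of warehouses on a tree network as well, when each customer accepts the sites within a radius of its own, since these domains are β-acyclic [19].

## 9 Conclusion

We have reduced the *sum of weights of distinct values* constraint to its two sides, for arbitrary domains and at a price that is quasi-polynomial for unary weights. This gives complete filtering for β-acyclic domains and for domains given with a decomposition of bounded mim-width. On the second class a superpolynomial price is necessary unless FPT = W[1]. These are complexity results, and Alg. 1 is not meant as a practical propagator.

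Three questions remain open:

- What is the true exponent between the bounds of Theorems 2 and 3?
- Is the β-acyclic case polynomial in $N$ and $W$?
- Can minimal covers be replaced by arbitrary covers in the hypothesis of Theorem 2?
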